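# INFINITELY DIVISIBLE APPROXIMATION OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density $f$. If the weight function $w$ has bounded support, the estimate

$$f_n(x)=\frac1{nb}\sum_{j=1}^n w\Big(\frac{x-X_j}{b}\Big),\qquad b=b(n)\to0,\quad nb\to\infty, \tag{1}$$

is a sum of independent terms nearly all of which vanish. Rosenblatt [14, Section 2] bounds the error of its normal approximation by a multiple of $(nb)^{-1/2}$. He asks for better approximations, mentioning the triangular and uniform weight functions, and points to Kolmogorov's paper [8] on approximation by infinitely divisible laws. We determine how far this suggestion can be carried. Throughout, $w$ is Lipschitz with bounded support, and $f$ is bounded and bounded away from zero near the points at which it is estimated.

If $w\ge0$ and $b=n^{-\alpha}$, $0<\alpha<1$, the distance from the law of $f_n(x)$ to the class of all infinitely divisible laws turns out to be

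$$\exp\Big\{-(1+o(1))\frac{\alpha(1-\alpha)}{4\log(1+\sqrt2)}(\log n)^2\Big\}, \tag{2}$$

both in the uniform metric and in variation. The constant depends on neither $w$ nor $f$. Theorem 1 also treats general bandwidths and weight functions with $\max w>-\min w$. When the peak of $w$ has a power shape and $nb$ is not too small, it determines the distance to within a power of $n$.

Joint laws behave differently. At two or more fixed points the distance has exact order $1/n$. At points spaced in proportion to $b$ it has exact order $b(nb)^{1-r}$, where $2r$ is the least degree of a nonzero nonnegative polynomial vanishing on the curve traced out by the weights, provided there is one. This is Theorem 2.

Kolmogorov's problem has a large literature, for which [2] and [4] may be consulted. Replacing $n$ by a Poisson variable gives an error $O(b)$, by results of Prokhorov [13] and Le Cam [10]; see [6] for extensions. Arak's optimal bound for arbitrary identically distributed real summands [1] gives $O(n^{-2/3})$. The result closest to ours is Presman's solution of the problem for the binomial law [12]. It covers the uniform weight function at one point, where the distance has order $\min\{b,\max((nb)^{-2},n^{-1})\}$ and so is never of smaller order than $1/n$. Lower bounds go back to Meshalkin [11], and Chistyakov [5] connected the approximation of convolution powers with the moment problem. We use that connection too, with a number of moments that grows with $n$. Edgeworth series [7] and signed compound Poisson measures ([9], [12]) give approximations of high order, but these need not be probability laws. We know of no earlier determination of the distance for a continuous weight function.

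**2. The law of the estimate as an exponential.** Consider $m\ge1$ points $x_i=x+\theta_ib$ with $\theta_1<\dots<\theta_m$ fixed. We also allow $m$ fixed distinct points $x_i$. In that case the $\theta_i$ stand for any increasing numbers whose gaps exceed the diameter of the support of $w$. Let $F$ be the law of $nb(f_n(x_1),\dots,f_n(x_m))$, and set

$$\Delta_n=\inf_D\sup_y|F(y)-D(y)|,\qquad \Delta_n^*=\inf_D\|F-D\|. \tag{3}$$

Here $D$ runs over the infinitely divisible laws on $R^m$, a law and its distribution function are denoted by the same letter, and $\|\cdot\|$ is the variation norm. Clearly $\Delta_n\le\Delta_n^*$. Neither quantity is affected by a translation or a positive change of scale. Write

$$\lambda=nb,\qquad L=\log(1/b),$$

so that $\log n=L+\log\lambda$.

The letters $c,C$ denote positive constants that do not depend on $n$, or on the degrees $k,K$ appearing in the Lemma and in Section 3. The symbol $\asymp$ means that a ratio lies between two such constants. All estimates are for sufficiently large $n$. Products and powers of measures are convolutions, $\delta$ is the unit mass at zero, and $[\,\cdot\,]$ is the integer part.

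Put

$$W(u)=(w(\theta_1-u),\dots,w(\theta_m-u)),\qquad \Gamma=W(R).$$

Let $V$ be the image under $W$ of Lebesgue measure on $\{W\ne0\}$. It is a finite measure whose support is the curve $\Gamma$, and $0\in\Gamma$. We have $F=G^n$ with $G=q\delta+\mu$, where $\mu$ is the law of one summand restricted to the complement of the origin. The assumption on $f$ gives

$$cbV\le\mu\le CbV. \tag{4}$$

For a finite signed measure $\tau$ let $e(\tau)=\exp\{\tau-\tau(R^m)\delta\}$. If $\tau\ge0$, this is a compound Poisson law. Since $\|\mu\|<q$, the logarithmic series that underlies the signed approximations of [9] and [12] gives

$$F=e(\nu),\qquad \nu=n\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\Big(\frac\mu q\Big)^j. \tag{5}$$

Separating the first two terms, write $\nu=\nu_1-\nu_2+\nu_3$, where

$$c\lambda V\le\nu_1\le C\lambda V,\qquad c\lambda bV^2\le\nu_2\le C\lambda bV^2,\qquad |\nu_3|\le\lambda\sum_{j\ge3}(Cb)^{j-1}V^j. \tag{6}$$

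The question is how well a nonnegative measure can imitate $\nu$ in spite of the term $-\nu_2$.

Some smoothness of $V$ will be needed. A Lipschitz map of the line increases Lebesgue measure by at most a constant factor. Hence, for any interval $J$, the image under $W_i$ of Lebesgue measure on $J\cap\{W_i\neq0\}$ dominates a multiple of Lebesgue measure on $W_i(J)$. We claim that

$$V^m\ge cU, \tag{7}$$

where $U$ is the uniform law on some fixed cube.

To see this, let $J_i$ be a short closed interval with left endpoint $\inf\{u:W_i(u)\ne0\}$. On $J_i$ the coordinates $W_l$ with $l>i$ vanish, while $I_i=W_i(J_i)$ has positive length. Choose $J_1,J_2,\dots$ in turn, so short that for $l<i$ the oscillation of $W_l$ on $J_i$ is less than $|I_l|/(4m)$. For $u_i\in J_i$, the $l$th coordinate of $\sum_i W(u_i)$ is

$$W_l(u_l)+\sum_{i>l}W_l(u_i),$$

and the last sum stays within $|I_l|/4$ of a constant. Now integrate a nonnegative function of $\sum_i W(u_i)$ over the sets $J_i\cap\{W_i\ne0\}$. Only the first coordinate depends on $u_1$. So the integral over $u_1$ is at least $c$ times the integral in that coordinate over a fixed interval of length $|I_1|/2$. After this replacement only the second coordinate depends on $u_2$, and the step can be repeated. After $m$ steps we have (7).

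Both upper bounds come from the following lemma, whose proof uses the convolution method of Le Cam [10].

LEMMA. *Let $\Lambda$ be a finite measure with $\Lambda\ge c_0\lambda V$, where $c_0>0$ is fixed. Suppose that $\eta=\Lambda-\nu$ has a finite absolute moment of order $k$ and annihilates every polynomial of degree less than $k$ that vanishes at zero. There is a constant $c_1>0$ such that for $2\le k\le c_1\lambda$*

$$\|e(\Lambda)-F\|\le\Big(\frac C{k\lambda}\Big)^{k/2}\int|y|^k\,d|\eta|+C\|\eta\|e^{-c\lambda}. \tag{8}$$

PROOF. The measure $\eta_0=\eta-\eta(R^m)\delta$ annihilates all polynomials of degree less than $k$. Differentiation of $e(s\Lambda+(1-s)\nu)$ in $s$ gives

$$e(\Lambda)-F=\int_0^1\eta_0\,e(s\Lambda)\,e((1-s)\nu)\,ds.$$

Now $e((1-s)\nu)=G^{[n(1-s)]}e(t\nu/n)$ with $0\le t<1$, and the last factor has norm at most $\exp(2\|\nu\|/n)\le2$. It is therefore enough to bound $\|\eta_0R_s\|$, where $R_s$ is the probability law $e(s\Lambda)G^{[n(1-s)]}$.

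This law has $e(c_0\lambda V/2)$ as a factor if $s\ge\frac12$, and $G^{[n/2]}$ as a factor otherwise. Let $\bar V=V/\|V\|$. By (4), in either case $R_s$ is a mixture of laws having a factor $\bar V^i$, where $i$ is Poisson or binomial with mean at least $c\lambda$. By (7), each group of $m$ factors $\bar V$ is a mixture that gives $U$ a fixed positive weight. Two applications of Chernoff's bound yield

$$R_s=U^NR'+R'',\qquad N=[c\lambda],\quad\|R'\|\le1,\quad\|R''\|\le Ce^{-c\lambda}.$$

Take $c_1$ so small that $2k\le N$. The density of $U^l$ is a product of unimodal densities with maximum at most $Cl^{-1/2}$. Thus each first partial derivative of $U^l$, $l\ge2$, has norm at most $Cl^{-1/2}$. Putting one derivative on each of $k$ blocks of $[N/k]$ factors, we find that the derivatives of $U^N$ of order $k$ have norm at most $(Ck/N)^{k/2}$. Taylor's formula with integral remainder then gives

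$$\|\eta_0U^N\|\le\frac{m^k}{k!}\Big(\frac{Ck}N\Big)^{k/2}\int|y|^k\,d|\eta|,$$

and (8) follows. ∎

**3. The estimate at a single point.** Let $m=1$ and assume that $\max w>-\min w$. Rescale $w$ so that its range is $[-a,1]$, $0\le a<1$. Then $V$ dominates a multiple of Lebesgue measure on $[-a,1]$.

We shall locate, to within a bounded error, the degree at which $\int P^2d\nu$ ceases to be positive for all nonzero real polynomials $P$. Below that degree a quadrature formula supplies an approximating law. Just above it a Chebyshev polynomial shows that no infinitely divisible law does much better. There are five steps, and their conclusions are collected in Theorem 1.

(i) Set

$$z(y)=\frac{2y-1+a}{1+a},\qquad g(y)=\operatorname{arccosh}z(y)\quad(y\ge1),\qquad\gamma=g(2).$$

The map $z$ takes $[-a,1]$ onto $[-1,1]$. The function $g$ is increasing and strictly concave, with $g(1)=0$ and $\gamma>1$. The measure $V^j$ is carried by $[-ja,j]$, and $|z|\le z(j)$ on this interval.

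For $0\le\beta\le1$ consider the two conditions

$$V\{y>1-\varepsilon\}\le C\varepsilon^\beta,\qquad0<\varepsilon<1, \tag{9}$$

$$V\{y>1-\varepsilon\}\ge c\varepsilon^\beta,\qquad0<\varepsilon<1. \tag{10}$$

The first always holds with $\beta=0$, and the second always holds with $\beta=1$. Put

$$K_\beta=\frac{L+2\beta\log L}{2\gamma}.$$

If $K=[K_\beta]+i$ with $i$ a fixed integer, then for large $n$ we have $cL\le K\le L$ and

$$ce^{2\gamma i}\le be^{2K\gamma}K^{-2\beta}\le Ce^{2\gamma i}, \tag{11}$$

with $c,C$ independent of $i$. Strict concavity gives an $\epsilon\in(0,1)$ such that $g(j)\le(1-\epsilon)(j-1)\gamma$ for all $j\ge3$. Since $be^{2K(1-\epsilon)\gamma}=O(b^\epsilon L^2)\to0$, we also have, for every fixed $C$,

$$\sum_{j\ge3}j^2(Cb)^{j-1}e^{2Kg(j)}\to0. \tag{12}$$

(ii) Assume (9). We show that *if the fixed integer $i_0$ is large enough, every real polynomial $P$ of degree at most $K'=[K_\beta]-i_0$ satisfies*

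$$\int(1+|y|)P^2\,d|\nu-\nu_1|\le\tfrac14\int P^2\,d\nu_1. \tag{13}$$

Because $a<1$, there is a $y_0\in(1,2)$ with $|z(-2a)|\le z(y_0)$. Laplace's integral for the Legendre polynomials [15] gives, for $t\ge g(y_0)$,

$$P_k(\cosh t)=\frac{e^{kt}}\pi\int_0^\pi\{1-(1-e^{-2t})\sin^2(\phi/2)\}^k\,d\phi\le\frac{Ce^{kt}}{\sqrt{k+1}}.$$

Also $|P_k|\le P_k(\cosh t)$ on $[-\cosh t,\cosh t]$. Expand $P$ in the polynomials $P_k(z(y))$, apply the Schwarz inequality, and sum a geometric series. The result is

$$P(y)^2\le Ce^{2K'g(v)}\int_{-a}^1P(u)^2du\qquad\text{if } v\ge y_0,\quad |z(y)|\le z(v). \tag{14}$$

On the support of $V^j$, $j\ge3$, take $v=j$. On the support of $V^2$ take $v=\max(y,y_0)$. Concavity gives $g(v)\le\gamma-g'(2)(2-v)$, so that by (9)

$$\int e^{2K'g(\max(y,y_0))}dV^2\le e^{2K'\gamma}\Big\{\Big(\int e^{-cK'(1-y)}dV\Big)^2+Ce^{-cK'}\Big\}\le Ce^{2K'\gamma}(K')^{-2\beta}.$$

By (6), (11) and (12), the left side of (13) is at most

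$$C\lambda\{e^{-2\gamma i_0}+o(1)\}\int_{-a}^1P^2du.$$

The right side is at least $c\lambda\int_{-a}^1P^2du$. This proves (13).

(iii) We next construct the approximating law. Let $1\le K\le\min(K',c_1\lambda/2)$, and define

$$\ell(P)=\int P\,d(\nu-\tfrac12\nu_1).$$

By (13), a real polynomial of degree at most $K$ satisfies

$$\ell(P^2)\ge\tfrac14\int P^2d\nu_1,\qquad|\ell(yP^2)|\le\tfrac34\int P^2d\nu_1\le3\ell(P^2).$$

Thus $\langle P,Q\rangle=\ell(PQ)$ is an inner product on these polynomials, and $\langle BP,Q\rangle=\ell(yPQ)$ defines a symmetric operator $B$ of norm at most 3. Let $\tau$ be the spectral measure of $B$ at the vector $1$. It is nonnegative, has at most $K+1$ atoms, all in $[-3,3]$, and has mass $\ell(1)\le C\lambda$. Since $B^j1=y^j$ for $j\le K$, we have $\int y^jd\tau=\ell(y^j)$ for $j\le2K+1$. This is the Gauss quadrature formula for $\ell$.

Take $\Lambda=\frac12\nu_1+\tau$ and $k=2K$ in the Lemma. The inequality $t^k\le k^ke^t$ with $t=jL/4$ gives $j^k\le(4k/L)^kb^{-j/4}\le8^kb^{-j/4}$. Hence

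$$\int|y|^kd|\eta|\le C\lambda3^k+\lambda\sum_{j\ge2}(Cb)^{j-1}j^k\le\lambda C^k,$$

while $\|\eta\|\le C\lambda$. We obtain

$$\Delta_n^*\le C\lambda\Big\{\Big(\frac C{K\lambda}\Big)^K+e^{-c\lambda}\Big\}. \tag{15}$$

Suppose first that $\lambda\ge AL\log L$. If the constant $A$ is large, $L\log(\lambda L)/\lambda$ is as small as we please. Then $K=K'$ is allowed, and $e^{-c\lambda}\le(K\lambda)^{-K}$. Therefore

$$\log(1/\Delta_n^*)\ge K_\beta\log(\lambda L)-C\log n\qquad\text{if }\lambda\ge AL\log L. \tag{16}$$

If $\lambda<AL\log L$, take $K=\min(K',[c_1\lambda/2])$. For either value of the minimum, $K\log(K\lambda/C)\ge c\lambda$, so (15) gives $\log(1/\Delta_n^*)\ge c\lambda$. In addition, the binomial law with parameters $n,p$ and the Poisson law with mean $np$ differ by at most $p$ on every set [3]. With $p=\|\mu\|$ this gives $\|F-e(n\mu)\|\le Cb$. Combining the two bounds,

$$\log(1/\Delta_n^*)\ge c(L+\lambda)\qquad\text{if }\lambda<AL\log L. \tag{17}$$

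(iv) For the lower bounds we need an inequality that covers every infinitely divisible law, with no assumption on its moments. *Let $Q(y)=\sum c_le^{it_ly}$ be a nonnegative trigonometric polynomial with $Q(0)=0$, $|t_l|\le T$ and $\int Q\,d\nu<0$. Then*

$$\Delta_n\ge\frac{c\,e^{-C\lambda\min(T^2,1)}}{1+nT}\,\min\Big\{1,\ \frac{-\int Q\,d\nu}{\sum|c_l|}\Big\}. \tag{18}$$

Let $D$ be infinitely divisible and at uniform distance $\varepsilon$ from $F$. Write the characteristic functions of $D$ and $F$ as $e^{\psi_D}$ and $e^\psi$, with continuous exponents vanishing at zero. By (5), $\psi(t)=\int(e^{ity}-1)\,d\nu$, and by (6), $\operatorname{Re}\psi(t)\ge-C\lambda\min(t^2,1)$. Since $F$ is carried by $[-n,n]$, an integration by parts over $(-n-1,n]$ gives

$$|e^{\psi_D(t)}-e^{\psi(t)}|\le\varepsilon(4+3n|t|).$$

Consequently, for $|t|\le T$,

$$|e^{\psi_D(t)-\psi(t)}-1|\le\varepsilon',\qquad\varepsilon'=4\varepsilon(1+nT)e^{C\lambda\min(T^2,1)}.$$

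If $\varepsilon'>\frac12$, then $\varepsilon$ already satisfies the bound in (18). Otherwise continuity gives $|\psi_D-\psi|\le2\varepsilon'$ on $[-T,T]$. Let $D^s$ be the law with exponent $s\psi_D$. Since $\sum c_l=0$,

$$\sum c_l\psi_D(t_l)=\lim_{s\downarrow0}\frac1s\int Q\,dD^s\ge0,\qquad\sum c_l\psi(t_l)=\int Q\,d\nu. \tag{19}$$

Hence $-\int Q\,d\nu\le2\varepsilon'\sum|c_l|$, which proves (18).

(v) Assume (10). Let $K=[K_\beta]+i_1$ and $h=(K\lambda)^{-1/2}$. With $T_K$ the Chebyshev polynomial of the first kind, set

$$s(y)=\frac{\sin hy}h,\qquad Q(y)=s(y)^2\,T_K(z(s(y)))^2.$$

The function $s$ maps $[-a,1]$ into itself. So $Q\le1$ there, and $\int Q\,d\nu_1\le C\lambda$.

For $2-2/K\le y\le2$ we have $s(y)\ge2-2/K-2h^2\ge2-4/K$, and hence $Q(y)\ge ce^{2K\gamma}$. By (10), $V^2$ gives this interval mass at least $cK^{-2\beta}$. It follows from (6) and (11) that $\int Q\,d\nu_2\ge c\lambda e^{2\gamma i_1}$.

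Now let $y\in[-ja,j]$ with $j\ge3$. If $|hy|\le\pi$, then $s(y)$ lies between $0$ and $y$. Otherwise $|s(y)|\le j/\pi\le j-1$. In both cases $|z(s(y))|\le z(j)$, so that $Q(y)\le j^2e^{2Kg(j)}$. By (12), $\int Q\,d|\nu_3|=o(\lambda)$.

A sufficiently large fixed $i_1$ therefore makes $\int Q\,d\nu\le-\lambda$. The frequencies of $Q$ are bounded by $T=(2K+2)h$, and $\lambda T^2\le CK$. The sum of the absolute values of the coefficients is $1/h$ for $s$, at most $3/h$ for $z(s)$, and at most $3^K$ for the polynomial $T_K$. This sum is submultiplicative, so

$$\sum|c_l|\le(9/h)^{2K+2}=(81K\lambda)^{K+1}.$$

Inequality (18) now gives

$$\log(1/\Delta_n)\le K_\beta\log(\lambda L)+C\log n. \tag{20}$$

When $\lambda$ grows slowly, a better choice is $Q(y)=\sin^{2K}(\pi y/4)$ with $K=[3L]$. This function is at most $2^{-K}\le2b^2$ on $[-1,1]$, at least $c$ on $[2-2/K,2]$, and at most 1 everywhere. By (10) with $\beta=1$,

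$$\int Q\,d\nu\le C\lambda b^2-c\lambda bK^{-2}\le-c\lambda bL^{-2}.$$

Here $\sum|c_l|=1$ and $T=\pi K/2$. Thus (18) yields

$$\log(1/\Delta_n)\le C(L+\lambda). \tag{21}$$

For any weight function considered in this section we may use (16) with $\beta=0$ and (20) with $\beta=1$. Since $\log n=o(L\log(\lambda L))$, the estimates (16), (17), (20) and (21) establish the following theorem.

THEOREM 1. *Let $w$ be Lipschitz with bounded support, and let $a=-\min w/\max w<1$. Let $f$ be bounded and bounded away from zero near $x$. Assume that $b\to0$ and $nb\to\infty$, and put $L=\log(1/b)$. Let $\Delta$ be either of the distances* (3) *for the single estimate $f_n(x)$. Then*

$$\log(1/\Delta)\asymp\min\{L+nb,\ L\log(nbL)\}. \tag{22}$$

*There is a constant $A$ such that if $nb\ge AL\log L$, then*

$$\log(1/\Delta)\sim\frac{L\log(nbL)}{2\gamma},\qquad\gamma=\operatorname{arccosh}\frac{3+a}{1+a}. \tag{23}$$

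*If in addition the Lebesgue measure of $\{u:w(u)>(1-\varepsilon)\max w\}$ has exact order $\varepsilon^\beta$ as $\varepsilon\downarrow0$, then*

$$\log(1/\Delta)=\frac{L+2\beta\log L}{2\gamma}\,\log(nbL)+O(\log n). \tag{24}$$

For $w\ge0$ we have $\gamma=\operatorname{arccosh}3=2\log(1+\sqrt2)$, and (23) gives (2). The restriction on the bandwidth has the right order, since (22) shows that (23) fails when $nb=o(L\log L)$.

The triangular weight function has $\beta=1$ and Epanechnikov's parabola has $\beta=\frac12$. For $b=n^{-\alpha}$, then, the two have the same leading term (2), yet the ratio of their distances is smaller than every power of $n$, in favor of the triangle.

The proof used only (4) and the fact that $V$ is carried by $[-a,1]$ and dominates a multiple of Lebesgue measure there. The theorem therefore holds, with $b=p$, for the compound binomial laws $((1-p)\delta+pV)^n$ formed from any fixed probability law $V$ of this kind. The condition for (24) is then that (9) and (10) both hold.

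**4. The estimate at several points.** With more than one point, $V$ is carried by a curve, and a polynomial of fixed degree may vanish on this curve without vanishing on the support of $V^2$. Let $2r$ be the least degree of a nonzero polynomial that is nonnegative on $R^m$ and vanishes on $\Gamma$. Put $r=\infty$ if there is none. No condition on $\min w$ is needed in this section.

(i) We begin with the upper bound. Let $r$ be finite, and let $\mathscr P$ be the space of real polynomials of degree less than $2r$ that vanish at zero. Consider the signed measures $\tau=\rho V+\tau'$, where $\rho V$ has a bounded real density $\rho$ with respect to $V$, and $\tau'$ is nonnegative with finite support. The functionals $P\mapsto\int P\,d\tau$ form a convex cone in the dual of $\mathscr P$.

*This cone is the whole dual space.* Otherwise, the dimension being finite, there would be a nonzero $P\in\mathscr P$ with $\int P\,d\tau\ge0$ for all such $\tau$. Point masses show that $P\ge0$, and the choice $\rho=-P$ shows that $P=0$ on $\Gamma$. This contradicts the definition of $r$.

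Fix measures of this form that represent the elements of a basis of the dual space and their negatives. By (6), each moment of $\nu-\nu_1$ is $O(\lambda b)$. Hence some nonnegative combination $\tau$ of the fixed measures, with coefficients $O(\lambda b)$, agrees with $\nu-\nu_1$ on $\mathscr P$. Then

$$\Lambda=\nu_1+\tau\ge(c\lambda-C\lambda b)V\ge\tfrac12c\lambda V,\qquad\int(1+|y|^{2r})\,d|\Lambda-\nu|\le C\lambda b.$$

The Lemma with $k=2r$ gives

$$\Delta_n^*\le Cb\lambda^{1-r}. \tag{25}$$

If $r=\infty$, the same argument applies with any fixed positive integer in place of $r$.

(ii) Let $r<\infty$, and fix a nonnegative polynomial $Q$ of degree $2r$ that vanishes on $\Gamma$. We claim that

$$\int Q\,dV^2>0. \tag{26}$$

If not, $Q$ vanishes on $\Gamma+\Gamma$. Suppose it is already known that $Q$ does not depend on $y_1,\dots,y_{i-1}$; for $i=1$ this is no assumption. Take $y\in\Gamma$ and $u$ in the interval $J_i$ of Section 2. With $e_i$ the $i$th unit vector,

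$$0=Q(y+W(u))=Q(y+W_i(u)e_i).$$

Since $W_i(J_i)$ has positive length, $Q$ vanishes on the whole line through $y$ in the direction $e_i$. So all the coefficients of $Q$, regarded as a polynomial in $y_i$, vanish on $\Gamma$. The leading coefficient is a nonzero nonnegative polynomial, and by minimality it must have degree $2r$. Thus $Q$ does not depend on $y_i$. By induction $Q$ is constant, which is impossible. This proves (26).

(iii) The lower bound follows the idea of (19). Smooth test functions are used so that only a constant factor is lost.

Center $F$ at its mean and divide the variable by $\sqrt\lambda$. The resulting law $\tilde F$ has characteristic function $\varphi=e^\psi$, where now

$$\psi(t)=\int\Big(e^{it\cdot y/\sqrt\lambda}-1-\frac{it\cdot y}{\sqrt\lambda}\Big)\,d\nu(y).$$

By (6), $\psi$ and each of its derivatives are bounded on $|t|\le1$, uniformly in $n$. The same is then true of $\varphi$ and $1/\varphi$. In particular, each moment of $\tilde F$ is bounded.

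Let $D$ be infinitely divisible, with characteristic function $\varphi_D=e^{\psi_D}$, and at uniform distance at most $\varepsilon>0$ from $\tilde F$. We wish to show that $\varepsilon\ge cb\lambda^{1-r}$, so we may assume that $\varepsilon$ is less than a small constant. For any Schwartz function $H$, integration by parts gives

$$\Big|\int H\,d(D-\tilde F)\Big|\le\varepsilon\int|\partial_1\cdots\partial_mH|\,dy. \tag{27}$$

Apply this to $e^{it\cdot y}\kappa(y/M)$, where $M\ge1$ and $\kappa$ is a fixed smooth cutoff equal to 1 on $[-1,1]^m$. Outside $(-M,M]^m$ the law $\tilde F$ has mass at most $CM^{-m}$, and the mass of $D$ there exceeds this bound by at most $2^m\varepsilon$. With $M^m=\varepsilon^{-1/2}$ we find that $|\varphi_D-\varphi|\le C\varepsilon^{1/2}$ on $|t|\le1$. Taking logarithms,

$$\psi_D-\psi=\frac{\varphi_D-\varphi}\varphi+O(\varepsilon),\qquad|t|\le1. \tag{28}$$

Let $\chi$ be the squared modulus of the Fourier transform of a smooth probability density supported in $|t|\le\frac12$. Then $0\le\chi\le1$ and $\chi(0)=1$. Define $H$ and $h$ by

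$$H(y)=\lambda^{-r}Q(\sqrt\lambda\,y)\chi(y)=\int e^{it\cdot y}h(t)\,dt.$$

The polynomial $\lambda^{-r}Q(\sqrt\lambda\,y)$ has bounded coefficients. Hence $h$ is supported in $|t|\le1$, and $h$ and each of its derivatives are bounded uniformly in $n$. The Fourier transforms of the functions $h/\varphi$ therefore form a bounded set of Schwartz functions. From (27) and (28),

$$\Big|\int h\,(\psi_D-\psi)\,dt\Big|\le C\varepsilon. \tag{29}$$

On the other hand, $H\ge0$ and $H(0)=0$, so that also $\nabla H(0)=0$. As in (19),

$$\int h\psi_D\,dt=\lim_{s\downarrow0}\frac1s\int H\,dD^s\ge0,\qquad\int h\psi\,dt=\lambda^{-r}\int Q(y)\chi(y/\sqrt\lambda)\,d\nu(y).$$

In the last integral $\nu_1$ contributes nothing, because $Q=0$ on $\Gamma$. The term $-\nu_2$ contributes at most $-c\lambda b$, by (26) and because $\chi(y/\sqrt\lambda)\to1$ uniformly on $\Gamma+\Gamma$. The term $\nu_3$ contributes $O(\lambda b^2)$. Comparison with (29) gives $\varepsilon\ge cb\lambda^{1-r}$.

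Finally, for $m\ge2$ fixed distinct points, $\Gamma$ is a union of nondegenerate segments of the $m$ coordinate axes. The polynomial $y_1^2y_2^2$ vanishes on it. No nonzero nonnegative polynomial of degree at most two does, since the zeros of such a polynomial lie in a hyperplane. Thus $r=2$, and we have proved the following result.

THEOREM 2. *Let $w$ be Lipschitz with bounded support, and let $f$ be bounded and bounded away from zero near the points concerned. Assume that $b\to0$ and $nb\to\infty$. For the joint law of the estimates at $x+\theta_1b,\dots,x+\theta_mb$, with $m$ and $\theta_1<\dots<\theta_m$ fixed,*

$$\Delta_n\asymp\Delta_n^*\asymp b(nb)^{1-r}\qquad\text{if } r<\infty, \tag{30}$$

*and $\Delta_n^*=O(b(nb)^{-k})$ for every $k$ if $r=\infty$. For the joint law at $m\ge2$ fixed distinct points,*

$$\Delta_n\asymp\Delta_n^*\asymp n^{-1}. \tag{31}$$

The exponent is easily computed for two points a distance $\theta b$ apart. A nonnegative polynomial in the plane that vanishes on a segment vanishes, with its gradient, on the whole line. It is therefore divisible by the square of the linear function defining the line. The same holds for an arc of a parabola, as a polynomial change of coordinates shows. So if $\Gamma$ consists of such pieces, $r$ is the number of distinct lines plus twice the number of distinct parabolas.

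For the triangular weight function with $0<\theta<1$, the pieces lie on the two axes and on the lines $y_1-y_2=\pm\theta$ and $y_1+y_2=2-\theta$. For $1\le\theta<2$ the two parallel pieces are absent. For Epanechnikov's function with $0<\theta<2$, the difference $y_1-y_2$ is affine in $u$ where both weights are positive, so the pieces lie on the axes and on one parabola. Table 1 records the results, with normalizing constants for $w$ omitted.

TABLE 1

| $w(u)$ | spacing | $r$ | order of the distance for $b=n^{-1/5}$ |
|---|---|---|---|
| $(1-\lvert u\rvert)_+$ | $0<\theta<1$ | 5 | $n^{-17/5}$ |
| $(1-u^2)_+$ | $0<\theta<2$ | 4 | $n^{-13/5}$ |
| $(1-\lvert u\rvert)_+$ | $1\le\theta<2$ | 3 | $n^{-9/5}$ |
| either | $\theta\ge2$ | 2 | $n^{-1}$ |

At this bandwidth Rosenblatt's bound for the normal approximation is $O(n^{-2/5})$. In every row of the table, each of the two marginal laws is at distance $n^{-(c_*+o(1))\log n}$ from the infinitely divisible class, with $c_*=1/(25\log(1+\sqrt2))$. This constant is small, and the approximating laws depend on $f$. The theorems thus describe the asymptotic limits of the method and are not a prescription for samples of moderate size. They leave open the case of a weight function with unbounded support and that of a number of points growing with $n$.
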